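# LP and secant methods for minimax optimization: convergence orders independent of the number of functions

Claude

*Autonomous unpublished manuscript*

We give a two-stage algorithm that uses values and gradients to minimize the supremum of a finite or infinite family of functions of $n$ variables. Suppose that the Hessians are uniformly Lipschitz and that the iterates converge to a strict local minimizer with growth exponent $p\le\bar p<3$, where $\bar p$ is preset. Then, with one evaluation per iteration, the R-order is at least the root $\theta>1$ of $p\theta^{n+1}=2\theta^n+1$. Non-degeneracy is not assumed. No deterministic first-order method attains a higher order on this whole class; for $p>1$ our counterexample is an infinite family. For finite families of unrestricted size we determine the local worst-case number of evaluations up to an additive constant. Extensions cover non-isolated minimizers and smoother functions. The subproblems must be solved globally, and their arithmetic cost is not counted.

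*Key words:* Minimax, Secant Methods, Degeneracy, Order of Convergence, Lower Bounds.

## 1. Introduction

Our subject is the minimization of
$$F(x)=\sup_{j\in J}f_j(x),\qquad x\in\mathbb R^n, \tag{1}$$
for smooth functions $f_j$. The set $J$ may have $m<\infty$ elements, or it may be infinite, as in Chebyshev approximation. An *evaluation* at $x$ returns $f_j(x)$ and $f_j'(x)$ for all $j$.

For finite $J$, Hald and Madsen [8] combine the LP method of [10] with a quasi-Newton iteration for the system
$$\sum_{j\in A}\lambda_jf_j'(x)=0,\qquad \sum_{j\in A}\lambda_j=1,\qquad f_j(x)=f_{j_0}(x)\quad(j\in A\setminus\{j_0\}), \tag{2}$$
where $A$ estimates the active set and $j_0\in A$. They assume convergence to a *non-degenerate* stationary point, at which the multipliers are positive and the active vectors $(1,f_j')$ are independent. With suitable tolerances, their iteration ends either in the LP stage, with $n+1$ active functions and quadratic convergence, or in the quasi-Newton stage. In the latter case convergence is superlinear if the Jacobian of (2) is nonsingular.

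These hypotheses have been weakened in several ways. Linearization methods converge quadratically under strong uniqueness [5]. With exact Hessians, minimizing the supremum of quadratic models gives order $3/2$ for strongly convex semi-infinite problems [14]. A related method is superlinear for degenerate nonlinear programs with quadratic growth and bounded multipliers [2]. Stabilized SQP methods dispense with independence and strict complementarity under a second-order sufficient condition [15], and they have a superlinear quasi-Newton version [6]. Degenerate solutions in proximal Newton-like methods are studied in [9]. The recent quasi-Newton minimax method [16] assumes strong convexity, active-set regularity and strict complementarity for its fast rates.

We ask what order first derivatives can guarantee when nothing is assumed about the active functions. Apart from smoothness we use only a growth condition,
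$$F(x)\ge F(x^*)+c\|x-x^*\|^p\quad\text{near }x^*, \tag{3}$$
or its analogue for a set of minimizers. For Lipschitz Hessians and $1\le p<3$, the answer is the root $\theta>1$ of
$$p\,\theta^{n+1}=2\theta^n+1. \tag{4}$$
Theorem 3 shows that our algorithm attains this order. Theorem 2 gives a local error bound whose constants do not depend on $J$. Theorem 4 shows that no deterministic method guarantees more.

| $n$ | 1 | 2 | 3 | 5 | $n\to\infty$ |
|---|---|---|---|---|---|
| $\theta$ for $p=1$ | 2.41 | 2.21 | 2.11 | 2.03 | $\theta\downarrow2$ |
| $\theta$ for $p=2$ | 1.37 | 1.30 | 1.25 | 1.20 | $\ln\theta\sim(\ln n)/n$ |

At local minimizers, the two cases of [8] are instances of $p=1$ and $p=2$. Thus the quadratic rate is raised to an order above 2, the superlinear rate is given an explicit order above 1, and non-degeneracy is dropped in both. We have not found these results, or the matching lower bound, in earlier work.

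Several tools are borrowed. Using a quadratic model of each $f_j$ comes from [2, 14]. The sequential secant method for equations, whose order is the root of $\theta^{n+1}=\theta^n+1$, is classical [7, 12]. Cyclic sampling directions appear in [13], and well-placed samples in shrinking regions are standard in derivative-free optimization [4]. Our lower bound is an adversary argument in the tradition of [3, 11]. Its particular feature is that the position of the minimizer is hidden in functions of smaller and smaller slope.

## 2. Details of the algorithm

Throughout, $\|\cdot\|$ is the maximum norm and $B(z,r)$ is the closed box with centre $z$ and radius $r$. The user specifies a smoothness $s=\alpha+\nu$, with an integer $\alpha\ge2$ and $0<\nu\le1$, and a bound $\bar p\in[1,s)$ on the growth exponent. The choice $\alpha=2$, $\nu=1$, $\bar p=2$ covers both cases of [8].

### 2.1. The stage 1 iteration

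This is a variant of the method in [10]. Put
$$\bar F(x,h)=\sup_j\{f_j(x)+f_j'(x)^Th\},\qquad \rho(x)=F(x)-\min_{\|h\|\le1}\bar F(x,h). \tag{5}$$
Start from $x_0$ with $\Lambda_0=1$. Stop if $\rho(x_k)=0$. Otherwise let $h_k$ minimize $\bar F(x_k,h)$ subject to $\|h\|\le\Lambda_k$. If
$$F(x_k)-F(x_k+h_k)\ge\tfrac14\big(F(x_k)-\bar F(x_k,h_k)\big),$$
set $x_{k+1}=x_k+h_k$ and $\Lambda_{k+1}=\min\{1,2\Lambda_k\}$. If not, set $x_{k+1}=x_k$ and $\Lambda_{k+1}=\Lambda_k/2$.

### 2.2. The stage 2 iteration

A *run* of stage 2 has a starting point $x$, an initial radius $\varepsilon\le\frac12$ and its own iteration counter $k$. It generates boxes $D_k=B(z_k,r_k)$ and evaluates the functions on the sets
$$Y_k=z_k+r_kV_k .$$
The finite patterns $V_k\subset B(0,\kappa)$, where $\kappa\ge1$, are fixed in advance and have period $w+1$ in $k$. For $0\le k\le w$ we take $z_k=x$ and $r_k=\varepsilon$. For $k\ge w$ we build a polynomial model $q_j$ of each $f_j$ from the data on $Y_{k-w},\dots,Y_k$.

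*Models for $\alpha=2$.* Let $w=n$ and $\kappa=2n(n+1)$. Let $v_1,\dots,v_n$ be the coordinate vectors, put $v_0=-(v_1+\dots+v_n)$, and continue the sequence periodically. Take $V_k=\{\kappa v_k\}$, so that $Y_k$ is a single point $y_k$. Define matrices $B_j$ by
$$B_j(y_i-y_k)=f_j'(y_i)-f_j'(y_k),\qquad k-n\le i<k, \tag{6}$$
and put
$$q_j(y)=f_j(y_k)+f_j'(y_k)^T(y-y_k)+\tfrac12(y-y_k)^TB_j(y-y_k).$$

*Models for $\alpha\ge3$.* For a finite set $V$ write $|g|_V=\max_{u\in V}\max\{|g(u)|,\|g'(u)\|\}$. We say that $V$ *determines degree $d$* if this is a norm on the polynomials of degree at most $d$. For example, any set of $\binom{n+d-1}{n}$ points that is unisolvent for degree $d-1$ determines degree $d$.

Fix $w\ge1$, a set $X'$ that determines degree $\alpha-1$, and a set $X=X_0\cup\dots\cup X_w$ that determines degree $\alpha$. Take $V_k=X'\cup X_{k\bmod(w+1)}$. Writing $g^{[i]}(u)=g(z_i+r_iu)$, let $q_j$ minimize
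$$\max_{k-w\le i\le k}r_i^{-s}\,\big|(q_j-f_j)^{[i]}\big|_{V_i} \tag{7}$$
among polynomials of degree at most $\alpha$. This is a linear program.

*The next box.* In both cases put
$$Q_k=\sup_jq_j,\qquad K=(2\varepsilon)^{-(s-\bar p)/2},\qquad \delta_k=Kr_k^\alpha r_{k-w}^\nu,$$
$$Z_k=\{y\in D_k:\ Q_k(y)\le\min_{D_k}Q_k+2\delta_k\}.$$
Let $\hat z$ be a point of $Z_k$ nearest to $z_k$, and let
$$\hat r=\min\{\tfrac12(K\delta_k)^{1/\bar p},\ 2\operatorname{diam}Z_k\}. \tag{8}$$
If $\hat r\le r_k/2$, set $(z_{k+1},r_{k+1})=(\hat z,\hat r)$. Otherwise keep the old box. Lemma 2 will show that the models exist and that $Q_k$ is continuous on $D_k$. Hence these operations are well defined and $\hat r>0$.

The subproblems require no evaluations, but in general they are nonconvex. If $\alpha=2$ and all $f_j$ are convex, we may replace $B_j$ by its Frobenius projection onto the symmetric positive semidefinite matrices. This does not increase its Frobenius distance from $f_j''(y_k)$, so the proofs below still apply. The next box is then found from $2n+2$ convex programs.

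### 2.3. Conditions for switching to stage 2

Suppose that $\ell-1$ switches have been made. The $\ell$th switch takes place when a stage 1 iteration produces a point $x_k$ with $\rho(x_k)\le2^{-\ell}$. We call this a *switching point*. Runs are then started from $x_k$ with $\varepsilon=2^{-1},2^{-2},\dots,2^{-\ell}$, each one only if its predecessor has been abandoned. If all are abandoned, stage 1 resumes with its own $x_k$ and $\Lambda_k$.

### 2.4. Causes for abandoning a run

A run started at $x$ is abandoned in iteration $k\ge w$ unless
$$\|\hat z-z_k\|\le r_k/2, \tag{9}$$
$$\rho(y)\le Kr_k\quad\text{and}\quad F(y)\le F(x)+Kr_k\qquad(y\in Y_k). \tag{10}$$

The *iterates* of the algorithm are the stage 1 points, followed by the sample points of a run that is never abandoned, if there is one. Thus an assumption that the iterates converge places no restriction on abandoned runs.

## 3. Convergence properties

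We assume that $F$ is finite and that the following holds.

**(S)** Each $f_j$ is $\alpha$ times continuously differentiable. For each box there is a constant $L$, independent of $j$, such that on this box the partial derivatives of orders $1,\dots,\alpha$ are bounded by $L$, and those of order $\alpha$ are $\nu$-Hölder with constant $L$.

On such a box, $F$ and $\rho$ are Lipschitz with constant $3n^2L$. We call $x$ *stationary* if $\rho(x)=0$. For finite $J$ this says that $0$ lies in the convex hull of the active gradients. Since $\bar F(x,\cdot)$ is convex,
$$F(x)-\min_{\|h\|\le\Lambda}\bar F(x,h)\ge\Lambda\rho(x)\qquad(0<\Lambda\le1). \tag{11}$$
Moreover $F(x+h)=\bar F(x,h)+O(\|h\|^2)$, uniformly on bounded sets. Hence every local minimizer is stationary.

For $1\le p<s$, let $\theta(p)$ be the root in $(1,\infty)$ of
$$p\,\theta^{w+1}=\alpha\theta^w+\nu. \tag{12}$$
It exists and is unique because $p\theta-\alpha-\nu\theta^{-w}$ increases without bound from the value $p-s<0$ at $\theta=1$. For $\alpha=2$ and $\nu=1$, this is equation (4).

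A run converges to $x^*$ *with order $\theta$* if there are $C>0$ and $0<\tau<1$ such that $\|y-x^*\|\le C\tau^{\theta^k}$ for all $k$ and all $y\in Y_k$.

**Lemma 1.** *Suppose that positive numbers $M,r_0,r_1,\dots$ satisfy $Mr_k\le\frac12$ for $k\le w$ and $r_{k+1}^p\le M^{s-p}r_k^\alpha r_{k-w}^\nu$ for $k\ge w$. Then $Mr_k\le2^{-\theta(p)^{k-w}}$ for all $k$.*

**Proof.** The numbers $a_k=-\log_2(Mr_k)$ satisfy $a_k\ge1\ge\theta(p)^{k-w}$ for $k\le w$, and $pa_{k+1}\ge\alpha a_k+\nu a_{k-w}$ for $k\ge w$. The result follows from (12) by induction. ∎

As long as a run continues, (9) and the rule for accepting a box give
$$D_{k+1}\subset D_k,\qquad r_{k+1}\le\min\{r_k,2\hat r\}. \tag{13}$$
By (8), $r_{k+1}^{\bar p}\le K^2r_k^\alpha r_{k-w}^\nu$. Lemma 1 with $M=1/(2\varepsilon)$ therefore yields
$$r_k\le2\varepsilon\,2^{-\theta(\bar p)^{k-w}}. \tag{14}$$

**Theorem 1.** *Under (S), one of the following occurs.*

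*(i) The algorithm stops at a stationary point.*

*(ii) Some run is never abandoned. It converges with order $\theta(\bar p)$ to a stationary point $z$ with $F(z)\le F(x_0)$.*

*(iii) There are infinitely many stage 1 iterations. If these iterates are bounded, there are infinitely many switches, and every accumulation point of the switching points is stationary.*

**Proof.** In an infinite run the boxes shrink to a point $z$, by (13) and (14). For $y\in Y_k$ we have $\|y-z\|\le(\kappa+1)r_k$. Passing to the limit in (10) gives $\rho(z)=0$ and $F(z)\le F(x)\le F(x_0)$.

Now let stage 1 generate an infinite bounded sequence, and suppose that there are only finitely many switches. Then $\rho(x_k)$ is eventually bounded away from zero. By (11), every step with sufficiently small $\Lambda_k$ is then accepted. So $\Lambda_k$ is bounded away from zero, and infinitely many steps reduce $F$ by a fixed amount. This is impossible on a bounded set. The last assertion follows from the continuity of $\rho$. ∎

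### 3.1. Minimizers of finite order

We call $x^*$ a *minimizer of order $p$* if there are $c>0$ and $0<\Delta\le1$ such that
$$F(x)\ge F(x^*)+c\operatorname{dist}(x,S)^p\qquad(x\in B(x^*,\Delta)), \tag{15}$$
where $S=\{x\in B(x^*,\Delta):F(x)=F(x^*)\}$. It is *strict* if $S=\{x^*\}$, and then (15) reduces to (3). A minimizer of order $p$ is also of every larger order.

The next statement is standard. We include it to make the comparison with [8] explicit.

**Proposition 1.** *Let $J$ be finite and let $x^*$ be a non-degenerate stationary point.*

*(i) If $n+1$ functions are active, then $x^*$ is a strict minimizer of order 1.*

*(ii) If $x^*$ is a local minimizer and the Jacobian of (2) is nonsingular there, then $x^*$ is a strict minimizer of order 2.*

**Proof.** Let $A$ be the active set and put $T=\{h:f_j'(x^*)^Th=0,\ j\in A\}$. Because the multipliers are positive, the directional derivative of $F$ is positive in every direction outside $T$. In case (i), independence of the vectors $(1,f_j'(x^*))$ gives $T=\{0\}$, and the assertion follows.

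For (ii), put $\mathcal L=\sum\lambda_jf_j$ and $H=\mathcal L''(x^*)$. Near $x^*$ the active functions agree on a manifold with tangent space $T$, and $F=\mathcal L$ on this manifold. As $\mathcal L'(x^*)=0$, the matrix $H$ is positive semidefinite on $T$.

If $h\in T$ and $h^THh=0$, then $Hh\perp T$, so $Hh+\sum\mu_jf_j'(x^*)=0$ for some $\mu$. Subtracting a multiple of $\lambda$, we may assume that $\sum\mu_j=0$. Then $(h,\mu)$ is in the kernel of the Jacobian, so $h=0$. Thus $H$ is positive definite on $T$.

If quadratic growth failed along a sequence tending to $x^*$, its limiting directions would lie in $T$. This would contradict $F\ge\mathcal L$. ∎

### 3.2. Local convergence results

We first show that the model error depends on the oldest radius in use only through the factor $r_{k-w}^\nu$. This holds however unevenly the radii decrease.

**Lemma 2.** *Consider a run that has reached iteration $k\ge w$, and let $L$ be the constant in (S) for $B(x,(\kappa+1)\varepsilon)$. Then the models are well defined, $Q_k$ is continuous on $D_k$, and*
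$$|Q_k-F|\le C_0Lr_k^\alpha r_{k-w}^\nu\quad\text{on }D_k. \tag{16}$$
*The constant $C_0$ depends only on $n$, $s$ and the patterns.*

**Proof.** By (13), $r_k\le r_i$ and $\|z_k-z_i\|\le r_i$ for $i\le k$. It suffices to prove the bound (16) for each difference $q_j-f_j$. The polynomials $q_j-f_j(z_k)$ are then uniformly bounded on $D_k$, and therefore have a common Lipschitz constant there.

*The case $\alpha=2$.* Suppose that a vector $a$ satisfies
$$|a^T(y_i-y_k)|\le b\kappa r_i\qquad(k-n\le i<k).$$
Put $\omega_i=a^Tv_i$ and $b'=b+n\|a\|/\kappa$. From the definition of $y_i$,
$$|\omega_i-(r_k/r_i)\omega_k|\le b'\qquad(k-n\le i<k).$$
The $n+1$ numbers $\omega_{k-n},\dots,\omega_k$ have sum zero. Adding the inequalities therefore gives
$$\Big(1+\sum_{i=k-n}^{k-1}r_k/r_i\Big)|\omega_k|\le nb'.$$
It follows that $|\omega_i|\le(n+1)b'$ for all $i$. The coordinates of $a$ are among the $\omega_i$, so our choice of $\kappa$ gives
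$$\|a\|\le2(n+1)b. \tag{17}$$

Taking $b=0$ shows that the differences $y_i-y_k$ form a basis. Thus (6) defines $B_j$. Next, each row $a^T$ of $B_j-f_j''(y_k)$ satisfies
$$|a^T(y_i-y_k)|\le nL\|y_i-y_k\|^{1+\nu},\qquad\text{where }\|y_i-y_k\|\le(2\kappa+1)r_i .$$
By (17), $B_j-f_j''(y_k)=O(Lr_{k-n}^\nu)$. Taylor's formula at $y_k$ now gives the required bound.

*The case $\alpha\ge3$.* Let $P$ be the Taylor polynomial of $f_j$ of degree $\alpha$ at $z_k$. It gives (7) the value $O(L)$. Hence $e=q_j-P$ satisfies
$$|e^{[i]}|_{V_i}=O(Lr_i^s)\qquad(k-w\le i\le k).$$
Fix a linear operator $I$ that maps values and gradients on $X'$ to polynomials of degree below $\alpha$ and reproduces all such polynomials. If $e_\alpha$ is the homogeneous part of $e$ of degree $\alpha$, then
$$e^{[i]}-Ie^{[i]}=r_i^\alpha(e_\alpha-Ie_\alpha). \tag{18}$$
Each $V_i$ contains $X'$, and any $w+1$ consecutive patterns cover $X$. Therefore $|e_\alpha-Ie_\alpha|_X=O(Lr_{k-w}^\nu)$. Since $X$ determines degree $\alpha$, the coefficients of $e_\alpha-Ie_\alpha$ obey the same bound.

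Equation (18) with $i=k$ now shows that $e=O(Lr_k^\alpha r_{k-w}^\nu)$ on $D_k$. Finally, $P-f_j=O(Lr_k^s)$ on $D_k$. ∎

**Theorem 2.** *Let $x^*$ be a minimizer of order $\bar p$ with constants $c$ and $\Delta$, and let (S) hold on $B(x^*,\Delta)$ with constant $L$. There is an $\varepsilon_0>0$, depending only on $n,s,\bar p,c,\Delta,L$ and the patterns, with the following property. A run with $\varepsilon\le\varepsilon_0$ and $\|x-x^*\|\le\varepsilon/2$ is never abandoned. Its limit $z$ belongs to $S$, and*
$$\|y-z\|\le2(\kappa+1)\varepsilon\,2^{-\theta(\bar p)^{k-w}}\qquad(y\in Y_k). \tag{19}$$

**Proof.** Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$,
$$(\kappa+2)\varepsilon\le\Delta,\qquad K\ge\max\{C_0L,\ 4^{\bar p+1}/c,\ 3n^2L(\kappa+1)\}.$$
The boxes and samples of the run then lie in the interior of $B(x^*,\Delta)$. Write $F^*=F(x^*)$. We prove by induction that the run continues and that
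$$\operatorname{dist}(z_k,S)\le r_k/2. \tag{20}$$
This holds for $k\le w$. Assume it for some $k\ge w$, and take $\bar x\in S$ with $\|\bar x-z_k\|\le r_k/2$.

By Lemma 2, $|Q_k-F|\le\delta_k$ on $D_k$. Since $\min_{D_k}F=F^*$,
$$Q_k(\bar x)\le F^*+\delta_k\le\min_{D_k}Q_k+2\delta_k .$$
Thus $\bar x\in Z_k$, and (9) follows from the choice of $\hat z$.

The point $\bar x$ is a local minimizer, so $\rho(\bar x)=0$. Also $F(\bar x)\le F(x)$, and $\|y-\bar x\|\le(\kappa+1)r_k$ for $y\in Y_k$. The Lipschitz bounds on $\rho$ and $F$ give (10).

Next, $F(\hat z)\le Q_k(\bar x)+3\delta_k\le F^*+4\delta_k$. By (15),
$$\operatorname{dist}(\hat z,S)\le(4\delta_k/c)^{1/\bar p}\le\tfrac14(K\delta_k)^{1/\bar p}.$$
Since $\bar x\in Z_k$, we also have $\operatorname{dist}(\hat z,S)\le\operatorname{diam}Z_k$. Hence $\operatorname{dist}(\hat z,S)\le\hat r/2$. So (20) holds for $k+1$, whether or not the new box is accepted.

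As $S$ is closed, (20) gives $z\in S$. The bound (19) follows from (14). ∎

Neither $\varepsilon_0$ nor (19) involves the number of functions, the multipliers, or the gap between active and inactive functions. We can now prove the main result.

**Theorem 3.** *Assume (S), and suppose that the algorithm generates an infinite sequence of iterates converging to a minimizer $x^*$ of order $\bar p$.*

*(i) There are only finitely many switches, and the last run converges to $x^*$ with order $\theta(\bar p)$.*

*(ii) If $x^*$ is a strict minimizer of order $p$, where $1\le p\le\bar p$, then the last run converges with order $\theta(p)$.*

*Convergence need not be assumed if the set $\{x:F(x)\le F(x_0)\}$ is bounded and all its stationary points are minimizers of order $\bar p$. In that case the algorithm stops at one of them or converges to one of them as in (i) and (ii).*

**Proof.** Suppose that alternative (iii) of Theorem 1 occurs. Under either set of hypotheses the stage 1 iterates are bounded, and a subsequence of the switching points converges to a minimizer $\tilde x$ of order $\bar p$. Apply Theorem 2 at $\tilde x$ and fix $\varepsilon=2^{-i}\le\varepsilon_0$. Some switch with number $\ell\ge i$ is made within distance $\varepsilon/2$ of $\tilde x$. Its run with this $\varepsilon$ cannot be abandoned, so stage 1 never resumes. This is a contradiction. Theorem 1 now gives (i) and the final assertion.

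For (ii), note that $x^*$ belongs to every box of the last run. By Lemma 2, each $y\in Z_k$ satisfies
$$F(y)\le F(x^*)+2(K+C_0L)\,r_k^\alpha r_{k-w}^\nu .$$
For large $k$, condition (3) holds throughout $D_k$. Hence $(\operatorname{diam}Z_k)^p=O(r_k^\alpha r_{k-w}^\nu)$. By (8) and (13), $r_{k+1}\le4\operatorname{diam}Z_k$. Thus, for some $M$ and all large $k$,
$$r_{k+1}^p\le M^{s-p}r_k^\alpha r_{k-w}^\nu .$$
Since $r_k\to0$, Lemma 1 applies after a shift of the index. This proves (ii). ∎

Only finitely many evaluations precede the last run. For $\alpha=2$, the orders in Theorem 3 are therefore orders per evaluation. The exponent $p$ in (ii) is not supplied to the algorithm.

## 4. Worst-case examples

By a *method* we mean any deterministic rule which, knowing $J$ and the results of $k-1$ evaluations, produces an estimate $\hat x_k$ of the minimizer and a point $x_k$ for the next evaluation. Its memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last output.

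Put
$$W=n\quad(\alpha=2),\qquad W=\Big\lceil\tfrac1{n+1}\tbinom{n+\alpha}{n}\Big\rceil-1\quad(\alpha\ge3).$$
Given at most $W$ points, some nonzero polynomial of degree at most $\alpha$ vanishes, together with its gradient, at all of them. For $\alpha=2$ take the square of an affine function. For $\alpha\ge3$ count the linear conditions.

For $p<s$, let $\Theta(p)$ be the root of (12) with $W$ in place of $w$. In particular, $\Theta(p)=\theta(p)$ when $\alpha=2$.

**Lemma 3.** *There are positive constants $\beta,\gamma,L_0$, depending only on $n$ and $s$, with the following property. Let $p\ge1$, and let positive numbers $t_k$, $k\ge-W$, satisfy*
$$t_{-W}\le\gamma,\qquad\sum_{k\ge-W}\frac{t_{k+1}}{t_k}\le\gamma,\qquad t_{k+1}^p\le t_k^\alpha t_{k-W}^\nu\quad(k\ge0). \tag{21}$$
*For every method there is a problem (1) that satisfies (S) on $\mathbb R^n$ with constant $L_0$ and has a unique global minimizer $x^*$, with $\|x^*\|\le3t_1$ and*
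$$\|\hat x_k-x^*\|\ge\beta t_k/2. \tag{22}$$
*The problem can be chosen in each of the following ways.*

*(a) $J$ is countable, (3) holds on $B(x^*,1)$ with $c=44^{-p}$, and (22) holds for all $k\ge1$.*

*(b) For a prescribed $N\ge1$, the set $J$ has at most $2n(2+\log_2(1/t_N))$ elements, the same growth condition holds, and (22) holds for $1\le k\le N$.*

*(c) If $p=1$, the set $J$ has $n+1$ elements, all active at the non-degenerate point $x^*$, and (22) holds for all $k\ge1$.*

**Proof.** By equivalence of norms there is a $\Gamma\ge1$ with the following property. If a polynomial of degree at most $\alpha$ has maximum modulus 1 on $B(0,1)$, then it is $\Gamma$-Lipschitz on $B(0,4)$, and for $t\ge1$ its partial derivatives of order $i\le\alpha$ are bounded by $\Gamma t^{\alpha-i}$ on $B(0,t)$. Put $\beta=1/(4\Gamma)$ and $\gamma=\beta/100$. Fix a smooth function $\chi$ that equals 1 on $B(0,\frac12)$ and vanishes for $\|u\|\ge1$.

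*Step 1: the position of the minimizer.* Start with $\xi_0=0$ and $\pi_0=1$. When the method announces $x_k$ and $\hat x_k$, choose a nonzero polynomial $\pi_k$ of degree at most $\alpha$ that vanishes with its gradient at the points $x_i$ with $\max\{1,k-W+1\}\le i\le k$. Normalize it so that its maximum modulus on $B(\xi_{k-1},t_k)$ is 1, with $\pi_k(\zeta_k)=1$ at some point $\zeta_k$ of this box.

Then $\pi_k\ge\frac12$ on $B(\zeta_k,2\beta t_k)$, so $x_k$ lies outside that box. Choose $\xi_k\in B(\zeta_k,\beta t_k)$ at distance at least $\beta t_k$ from $\hat x_k$. We obtain
$$\|\xi_k-\xi_{k-1}\|\le2t_k,\qquad \|\xi_k-x_k\|\ge\beta t_k,\qquad \pi_k\ge\tfrac12\ \text{ on }B(\xi_k,\beta t_k).$$
By (21),
$$\|\xi_l-\xi_k\|\le3t_{k+1}\le\beta t_k/2\qquad(l>k). \tag{23}$$
Let $x^*=\lim\xi_k$ in cases (a) and (c). In case (b), stop the construction at $k=N$ and let $x^*=\xi_N$. Then (22) and $\|x^*\|\le3t_1$ follow from (23).

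*Step 2: maps with zeros at the points $\xi_k$.* Put $R_k=\beta t_{k-W}/2$ and
$$\phi_k(x)=\chi\Big(\frac{x-\xi_k}{R_k}\Big)\frac{\pi_k(x)}{\pi_k(\xi_{k+1})}.$$
Define maps $g_k:\mathbb R^n\to\mathbb R^n$ by
$$g_0(x)=x,\qquad b_k=g_k(\xi_{k+1}),\qquad g_{k+1}=g_k-\phi_kb_k .$$
Since $\phi_k(\xi_{k+1})=1$, we have $g_k(\xi_k)=0$ for every $k$.

The function $\phi_k$ vanishes with its gradient at $x_1,\dots,x_k$. For the last $W$ points this is due to $\pi_k$. An earlier point satisfies $\|x_i-\xi_k\|\ge\beta t_i/2\ge R_k$, so there it is due to the cutoff. Consequently,
$$g_l(x_k)=g_k(x_k),\qquad g_l'(x_k)=g_k'(x_k)\qquad(l\ge k). \tag{24}$$

The boxes $U_k=B(\xi_k,t_k)$ are nested and contain $x^*$. On $U_k$ the cutoff in $\phi_k$ equals 1, and $\phi_k$ has Lipschitz constant at most $2\Gamma/t_k$. With $U_{-1}=\mathbb R^n$, we claim that
$$g_k-\mathrm{id}\ \text{ is }\tfrac12\text{-Lipschitz on }U_{k-1},\qquad\|b_k\|\le3t_{k+1}. \tag{25}$$
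Indeed, the bounds on $b_0,\dots,b_{k-1}$ give a Lipschitz constant of at most $6\Gamma\sum t_{i+1}/t_i\le\frac12$. The bound on $b_k=g_k(\xi_{k+1})-g_k(\xi_k)$ then follows, which completes the induction. From (23) and (25),
$$\|g_k(x^*)\|\le5t_{k+1}. \tag{26}$$

*Step 3: the functions.* For $\sigma\in\{1,\frac12,\frac14,\dots\}$, let $k(\sigma)$ be the number of indices $k\ge1$ with $t_k\ge\sigma$. Write $g_{k,l}$ for the $l$th coordinate of $g_k$. In case (a) the family consists of
$$\sigma^{p-1}\big(\pm g_{k(\sigma),l}(x)-5\sigma\big),\qquad l=1,\dots,n, \tag{27}$$
for all $\sigma$. In case (b) we keep the functions (27) with $\sigma>t_N$ and add the $2n$ functions $\pm t_N^{p-1}g_{N,l}$. In case (c) we use $v_l^Tg$ for $l=0,\dots,n$, where $g=\lim g_k$ and the $v_l$ are the vectors of Section 2.2.

In each case the index set is known in advance. The maps $g_0,\dots,g_k$ are determined once $x_k$ and $\hat x_k$ have been announced. By (24), they determine the entire $k$th evaluation. Thus the construction is not circular, and the method produces exactly these points when applied to the finished problem.

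*Step 4: smoothness.* A function in case (a) or (b) is an affine function of slope at most 1 plus a finite sum of terms
$$\psi_i=\pm\sigma^{p-1}b_{i,l}\,\phi_i,\qquad\text{with }\sigma\le t_{i+1}.$$
For the added functions in (b), read $\sigma=t_N$. By (21) and (25), the coefficient of $\phi_i$ has modulus at most
$$3t_{i+1}^p\le3t_i^\alpha t_{i-W}^\nu .$$
By the choice of $\Gamma$, the derivatives of $\phi_i$ of order $d\le\alpha+1$ are $O(R_i^{\alpha-d}t_i^{-\alpha})$. Hence those of $\psi_i$ are $O(R_i^{s-d})$, with constants depending only on $n$ and $s$. For $d\le\alpha$ these bounds are summable over $i$.

The derivatives of $\psi_i$ of order $\alpha+1$ vanish outside the shell $R_i/2\le\|x-\xi_i\|\le R_i$. The shells are disjoint, and $\|x-x^*\|\le2R_i$ on the $i$th shell. So the derivatives of order $\alpha+1$ of the sum are $O(\|x-x^*\|^{\nu-1})$. Integrating along a segment gives a uniform $\nu$-Hölder bound for the derivatives of order $\alpha$.

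When $p=1$, the same estimates apply to the terms $\phi_ib_i$ themselves. They show that $g_k$ converges with its derivatives up to order $\alpha$, and that the functions in case (c) satisfy (S).

*Step 5: growth.* Consider first (a) and (b). Since $t_{k(\sigma)+1}<\sigma$, (26) shows that the functions (27) take values in $[-10\sigma^p,0]$ at $x^*$. The added functions in (b) vanish there. Hence $F(x^*)=0$ in both cases.

Let $d=\|x-x^*\|\in(0,22]$. Choose $\sigma$ with $22\sigma\le d<44\sigma$, and put $k=k(\sigma)$. If $k\ge1$, then $\|x-\xi_{k-1}\|\le47t_k\le t_{k-1}$. Thus $x\in U_{k-1}$ for every value of $k$. By (25) and (26),
$$\|g_k(x)\|\ge d/2-5\sigma\ge6\sigma .$$
One of the functions (27) is therefore at least $\sigma^p\ge(d/44)^p$ at $x$.

In case (b) this function belongs to the family whenever $d\ge44t_N$. If $d<44t_N$, then $x\in U_{N-1}$, and the added functions give
$$F(x)\ge t_N^{p-1}d/2\ge(d/44)^p .$$
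For $d>22$, the functions with $\sigma=1$ give $F(x)\ge\|x\|-5>0$. This proves (a) and (b).

In case (c), $g(x^*)=0$ by (26). By Step 4, the derivative of $g-\mathrm{id}$ is $O(\sum R_i^{s-1})$ on all of $\mathbb R^n$. After decreasing $\gamma$ if necessary, $g-\mathrm{id}$ is globally $\frac12$-Lipschitz. So $x^*$ is the only zero of $g$, and $g'(x^*)$ is nonsingular. The vectors $v_l$ sum to zero and any $n$ of them are independent. It follows that $F>0$ away from $x^*$ and that $x^*$ is non-degenerate. ∎

**Theorem 4.** *For every method and every $p\ge1$ there is a problem (1), with countable $J$, that satisfies (S) and whose unique global minimizer $x^*$ is strict of order $p$, such that for some $C$ and all $k\ge1$:*

*(i) $\|\hat x_k-x^*\|\ge\exp(-C\,\Theta(p)^k)$ if $p<s$;*

*(ii) $\|\hat x_k-x^*\|\ge\exp(-Ck^2)$ if $p\ge s$.*

*For $p=1$ the problem may be taken to be non-degenerate, with $m=n+1$.*

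**Proof.** For (i), take $t_k=\tau^{\Theta(p)^k}$. The last condition in (21) then holds with equality. For (ii), take $t_k=\tau^{(k+W+1)^2}$. The last condition then holds because $t_{k+1}^p\le t_{k+1}^s$ and the sequence decreases. In both cases the other conditions in (21) hold for small $\tau>0$. Apply part (a) or (c) of Lemma 3. ∎

For $\alpha=2$, the order in Theorem 3(ii) is thus best possible for every $n$ and every $p<s$. For every $\alpha$, the restriction $p<s$ is necessary if an order above 1 is to be guaranteed.

The same obstruction occurs for finite families. Fix $1\le p=\bar p<s$, $L\ge L_0$, $0<c\le44^{-p}$ and $\Delta=1$, and fix $0<\varepsilon\le\varepsilon_0$ as in Theorem 2. Consider all problems with finite $J$ that have a strict minimizer $x^*\in B(0,\varepsilon/2)$ of order $p$ with these constants. Let $E(\eta)$ be the least number of evaluations with which a method can guarantee an estimate within distance $\eta$ of $x^*$ on all these problems.

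**Corollary 1.** *Let $b$ be the largest number of points in a pattern $V_k$. As $\eta\to0$,*
$$\frac{\ln\ln(1/\eta)}{\ln\Theta(p)}-O(1)\ \le\ E(\eta)\ \le\ \frac{b\,\ln\ln(1/\eta)}{\ln\theta(p)}+O(1). \tag{28}$$
*The lower bound needs only problems with $m=O(n\ln(1/\eta))$. Moreover:*

*(i) If $\alpha=2$, then $E(\eta)=\ln\ln(1/\eta)/\ln\theta(p)+O(1)$.*

*(ii) Let $\alpha\ge3$ and let the patterns be suitably chosen. If $\alpha<p<s$, both coefficients of $\ln\ln(1/\eta)$ in (28) are asymptotic, as $n\to\infty$, to*
$$\frac{n^{\alpha-1}}{\alpha!\,\ln\big(\nu/(p-\alpha)\big)} .$$
*If $p=\alpha$, both lie between positive constant multiples of $n^{\alpha-1}/\ln n$ for large $n$.*

**Proof.** The upper bound follows from (19) for a run started at the origin.

For the lower bound, use Lemma 3(b) with $t_k=\tau^{\Theta(p)^k}$, where $\tau$ is small enough that (21) holds and $3t_1\le\varepsilon/2$. Let $N$ be the largest index with $\beta t_N/2>\eta$. Then $N-1$ evaluations do not suffice, and
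$$N=\ln\ln(1/\eta)/\ln\Theta(p)+O(1).$$
The bound on $m$ follows from $t_N>\eta$. Part (i) follows because $b=1$ and $\Theta(p)=\theta(p)$.

For (ii) we use the Alexander–Hirschowitz theorem [1]. For $\alpha\ge3$ and $n\ge5$, it states that the values and gradients at $l$ general points impose $\min\{l(n+1),\binom{n+\alpha}{n}\}$ independent conditions on the polynomials of degree at most $\alpha$. General points can be chosen real. We may therefore take a set $X$ with $W+1\sim n^{\alpha-1}/\alpha!$ points.

Take $w=\lceil\sqrt n\,\rceil$, split $X$ as evenly as possible, and take $X'$ with $O(n^{\alpha-2})$ points. Then $b\sim W/w$. Write (12) as $\theta^w(p\theta-\alpha)=\nu$. As $w\to\infty$, its root satisfies
$$w\ln\theta\to\ln\frac{\nu}{p-\alpha}\quad(p>\alpha),\qquad w\ln\theta\sim\ln w\quad(p=\alpha).$$
The same relations hold for $\Theta(p)$ with $W$ in place of $w$. Substitution in (28) proves (ii). ∎

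## 5. Conclusion

At a local minimizer, smoothness $s>2$ and a growth exponent $p<s$ suffice for convergence of order above 1 from first derivatives alone. No active set has to be identified, and the local error bound is independent of the number of functions (Theorems 2 and 3). For Hölder continuous Hessians, the order is the best that a deterministic method can guarantee over arbitrary families (Theorem 4 and Corollary 1). For $p=1$ it is best possible even among the non-degenerate problems of [8].

The results have limits. Unlike those of [8], they do not establish that fast convergence sets in at saddle points. For $p>1$ the lower bounds let $m$ grow with the accuracy, so they do not exclude a higher order on a fixed finite problem. Randomized methods are not covered. Finally, the analysis assumes exact arithmetic and globally solved subproblems, and we have not tested the algorithm numerically.
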